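# Restricted risk measures and the statistical price of coherence

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether the uncertainty sets that arise when coherence is imposed only on portfolios are needed to estimate minimum-CVaR portfolios efficiently. We consider $d$ assets with Gaussian losses and unequal means, allow short sales, and take $N$ samples, with $d\to\infty$ and $\log N=o(d)$. In this setting we determine, to first order, the least out-of-sample regret attainable by minimizing any coherent risk measure of the sample. If $d/N\to0$ and the level $\delta$ is small, no coherent measure improves on the sample CVaR by more than a factor of about $e/2$. Epsilon scalings, which are then coherent on portfolios with high probability, improve on it by a factor of order $1/(\delta\log(1/\delta))$. We also find the exact optimum when $d/N$ has a limit in $(0,1)$, and a gap of order at least $1/\delta$ for finite-variance Student losses when $d/N\to0$. The main tool is a finite-sample Gaussian representation of sample-optimal portfolios, valid under arbitrary convex constraints.

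## 1. Introduction

Coherent risk measures (Artzner et al., 1999) turn a sample into an uncertainty set for robust optimization (Bertsimas and Brown, 2009). The best known of them, the Conditional Value-at-Risk (CVaR), yields portfolios that are very sensitive to sampling error (Lim et al., 2011). Lagos et al. (2015) observed that more uncertainty sets become admissible if the axioms are required only on affine functions of the asset returns. These include expansions of the classical sets about the mean, called *epsilon scalings*. In their experiments a scaling of $\mathrm{CVaR}_{1/2}$ optimized the true $\mathrm{CVaR}_\delta$ much better than the sample $\mathrm{CVaR}_\delta$ did. This leaves open whether the gain can be proved, and whether a well-chosen classical measure could match it.

In this paper we answer both questions for large Gaussian markets with short sales and unequal means. The precise conditions are in Assumption (A) of Section 4. When $d/N\to0$, the regret of each rule below is asymptotically $\kappa d/N$ times a factor that does not depend on the rule. Here $r$ is the $\mathrm{CVaR}_\delta$ of a standard normal variable.

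| Measure minimized on the sample | $\kappa$ | as $\delta\to0$ | $\delta=0.1$ | $\delta=0.01$ |
|---|---|---|---|---|
| $\mathrm{CVaR}_\delta$ | $1/\delta$ | $1/\delta$ | 10 | 100 |
| Best coherent measure | $\kappa_+(r)$, see Lemma 4.1 | $2/(e\delta)$ | 7.9 | 76.7 |
| Epsilon scaling of $\mathrm{CVaR}_{1/2}$ | $1+\pi r^2/2$ | $\pi\log(1/\delta)$ | 5.8 | 12.2 |
| Best epsilon scaling | $1+r^2$ | $2\log(1/\delta)$ | 4.1 | 8.1 |

*Table 1: Regret constants.*

The second row is a lower bound for every coherent measure in every such market. The measure need not be law invariant, and it may be designed with knowledge of the true distribution. The last two rows satisfy all the distortion axioms on portfolios with probability tending to one. The gap is therefore caused by requiring monotonicity on random variables that cannot be traded. We also solve the proportional regime, and prove a similar gap for heavy-tailed elliptical distributions.

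Estimation error is well understood for variance-based rules (Kan and Zhou, 2007; El Karoui, 2010). For CVaR it has been computed by the non-rigorous replica method (Ciliberti et al., 2007; Caccioli et al., 2018), and Kondor and Varga-Haszonits (2010) showed that every coherent measure can make the sample problem unbounded. Aichele et al. (2025) and Kania (2026) study coherent estimators of the risk of a single position. Zhou and Yuan (2026) optimize the efficiency of portfolio weights over spectral measures when the population target is the mean–variance portfolio. We know of no earlier sharp regret bound over all coherent measures.

Optimizing over a whole class of convex procedures follows Bean et al. (2013) and Celentano and Montanari (2022). The Gaussian model in our representation is the one suggested by Gordon's comparison method (Stojnic, 2013; Thrampoulidis et al., 2015). We obtain it from a Kac–Rice count of optimal solutions, an approach applied to smooth empirical risks by Asgari et al. (2025). Our version needs no smoothness or separability, and it remains informative when $d$ is much smaller than $\sqrt N$.

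Section 2 collects notation and background, and Section 3 proves the representation. Section 4 contains the sharp results for Gaussian losses, and Section 5 treats scale mixtures. Section 6 gives final remarks.

## 2. Notation and Background on Risk Measures and Portfolio Estimation

### 2.1. Notation

An apostrophe denotes transposition, $\mathbf e$ is the all-ones vector, and $\|\cdot\|$ is the Euclidean or operator norm. The standard Gaussian density on $\mathbb R^k$ is $\varphi_k$. For a standard normal $\tilde\xi$ with distribution function $\Phi$, we put $\bar\Phi=1-\Phi$ and $\psi_k(\tau)=\mathbb E(\tilde\xi-\tau)_+^k$. The letter $C$ denotes absolute constants, and "w.h.p." means with probability tending to one.

### 2.2. Sample Risk Measures and Epsilon Scalings

A function $\rho:\mathbb R^N\to\mathbb R$ is convex, positively homogeneous and translation equivariant exactly when
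$$\rho(g)=\max_{p\in\mathcal J}p'g$$
for a compact convex *envelope* $\mathcal J\subseteq\{p:\mathbf e'p=1\}$. It is *coherent* if it is also monotone, that is, if $\mathcal J\subseteq\mathbb R^N_+$. We call $\rho$ a *sample risk measure* if $\|p\|\le e^N$ on $\mathcal J$. This mild bound holds for all coherent measures.

Let $g_{(1)}\ge\dots\ge g_{(N)}$ be the ordered entries of $g$. Distortion risk measures have the form $\sum_iq_ig_{(i)}$, with $q$ nonincreasing, nonnegative and of sum one. The epsilon scaling of $\rho$ is $\varepsilon\rho(g)+(1-\varepsilon)\mathbf e'g/N$, where $\varepsilon\ge0$. The scalings of distortion measures are obtained by dropping the sign condition on $q$ (Lagos et al., 2015, Proposition 4.3).

For a sample $u^1,\dots,u^N\in\mathbb R^d$, let $\mathcal V=\{(x'u^i+x_0)_{i\le N}:x\in\mathbb R^d,\ x_0\in\mathbb R\}$. A scaling of a distortion measure is a distortion risk measure over $\mathcal V$ whenever
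$$\rho(g)\le\max_ig_i\qquad\text{for all }g\in\mathcal V, \tag{1}$$
that is, whenever its uncertainty set lies in the convex hull of the sample (Lagos et al., 2015, Proposition 4.2).

### 2.3. The Portfolio Problem

Let the losses be $\tilde u\sim\mathcal N(\mu,\Sigma)$ with $\Sigma$ positive definite. We want to minimize $\mathrm{CVaR}_\delta(x'\tilde u)$ subject to $\mathbf e'x=1$. Given $N$ independent samples, we minimize $\rho((x'u^i)_i)$ instead.

Put $n=d-1$. Let $x^0$ be the minimum-variance portfolio and $\sigma_0$ its standard deviation. Write $x=x^0+Q\theta$ with $\theta\in\mathbb R^n$, where $\mathbf e'Q=0$ and $Q'\Sigma Q=\sigma_0^2I$. Subtract $\mu'x^0$ from all losses and divide by $\sigma_0$. The true CVaR becomes
$$z(\theta)=r\nu(\theta)-m'\theta,\qquad \nu(\theta)=\sqrt{1+\|\theta\|^2},\qquad r=\mathrm{CVaR}_\delta(\tilde\xi),$$
with $m=-Q'\mu/\sigma_0$. The sample problem becomes
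$$\min_\theta\ \rho(\xi+Z\theta)-m'\theta, \tag{2}$$
where $G=(\xi,Z)$ is an $N\times d$ standard Gaussian matrix.

The number $s=\|m\|$ is the best Sharpe ratio of a zero-cost portfolio. It is positive exactly when the means are not all equal. The true problem has a solution exactly when $s<r$, and its value is then $z^*=\sqrt{r^2-s^2}$. The *regret* of $\theta$ is $z(\theta)-z^*$.

### 2.4. Gaussian Inequalities

Let $\gamma\in\mathbb R^N$ and $\zeta\in\mathbb R^n$ be independent standard Gaussian vectors. Let $\rho$ be the support function of a compact set $\mathcal J$ on which $\|p\|\le b$. We use the following known facts.

**(G1)** If $F$ is 1-Lipschitz, then $\mathbb P(|F(\gamma)-\mathbb EF(\gamma)|>t)\le2e^{-t^2/2}$.

**(G2)** By Gordon (1985) and (G1),
$$\mathbb P\Big(\max_{\|v\|=1}|\rho(Gv)-\mathbb E\rho(\gamma)|>b(\sqrt d+t)\Big)\le2e^{-t^2/2}.$$

**(G3)** By Gordon's min–max inequality (Thrampoulidis et al., 2015, Theorem 3(i)) and weak duality,
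$$\mathbb P\Big(\min_{\|\theta\|=1}\{\rho(Z\theta)-m'\theta\}<c\Big)\le2\,\mathbb P\Big(\max_{p\in\mathcal J}\big\{p'\gamma-\big\|\|p\|\zeta-m\big\|\big\}\le c\Big).$$

**(G4)** Let $W_2(\gamma)$ be the quadratic Wasserstein distance between $\mathcal N(0,1)$ and the empirical law of the entries of $\gamma$. Then $\sqrt N\,W_2$ is 1-Lipschitz, and $\mathbb EW_2(\gamma)^2=O(N^{-1}\log\log N)$ (Bobkov and Ledoux, 2019, Corollary 6.14).

## 3. A Gaussian Representation of Sample-Optimal Portfolios

In this section we consider the more general problem
$$\min_\theta\ \rho(\xi+Z\theta)+f(\theta), \tag{3}$$
where $f$ is deterministic, proper, closed and convex. This includes long-only constraints and convex penalties. We call $(\theta,p)$ a *primal-dual pair* if $p\in\partial\rho(\xi+Z\theta)$ and $-Z'p\in\partial f(\theta)$. Since $\rho$ is finite, $\theta$ is optimal exactly when it belongs to such a pair.

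**Theorem 3.1.** *Let $d\ge2$, $M=N+d$ and $K\ge1$. Let $\rho$ be the support function of a compact convex set $\mathcal J\subseteq\mathbb R^N$ that lies in a hyperplane $\{\ell'p=1\}$ and on which $e^{-M}\le\|p\|\le e^M$. Let $\mathcal G\subseteq\mathbb R^N\times\mathbb R^n$ be a Borel set of standard Gaussian measure at least $1-\beta$.*

*With probability at least $1-2e^{-M/2}-CKM^5\beta$, the following holds. For every primal-dual pair $(\theta,p)$ of (3) with $\nu(\theta)\le K$, there are $(\gamma,\zeta)\in\mathcal G$ and $\lambda>0$ such that, with $A=p'\gamma$ and $B=\|p\|$:*

1. *$A>0$, and $\theta$ minimizes $\vartheta\mapsto A\nu(\vartheta)+f(\vartheta)-B\zeta'\vartheta$;*
2. *$p$ maximizes $q\mapsto q'\gamma-\lambda\|q\|^2/2$ over $\mathcal J$;*
3. *if $f$ is affine, then $d\le\lambda A\le d+33$.*

Thus the sample-optimal portfolio solves a mean–standard deviation problem with the true covariance and with risk aversion $A$. The means in that problem are perturbed as if they had been estimated from $1/B^2$ observations. We will see that nonnegative weights can produce a large $A$ only if $1/B^2$ is a small fraction of $N$.

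The proof uses the parametrization of Minty (1962). The pairs $(g,p)$ with $p\in\partial\rho(g)$ correspond bijectively to the points $\omega=g+p$ of $\mathbb R^N$, and $p$ is the projection of $\omega$ on $\mathcal J$. Likewise, the pairs $(\theta,h)$ with $h\in\partial f(\theta)$ correspond to $\eta=\theta+h\in\mathbb R^n$.

The maps $p(\omega)$ and $\theta(\eta)$ are 1-Lipschitz gradients of convex functions. Their derivatives $D$ and $L$ therefore exist almost everywhere and are symmetric, with eigenvalues in $[0,1]$. We regard
$$R=p'g,\quad B=\|p\|,\quad y=\nabla\nu(\theta)=\theta/\nu,\quad S=I-yy',\quad w=-S^{-1/2}(h+Ry)$$
as functions of $(\omega,\eta)$. Note that $\nabla^2\nu=S/\nu$, $\det S=\nu^{-2}$ and $S^{-1}=I+\nu^2yy'$. Define coefficients $a_j(\omega)$ and $b_j(\eta)$ by
$$\det(I-D+\lambda D)=\sum_ja_j\lambda^j,\qquad\det(I-L+ASL/\nu)=\sum_jb_jA^j. \tag{4}$$
The *parameters* of a primal-dual pair are the $(\omega,\eta)$ given by $g=(\xi+Z\theta)/\nu$ and $h=-Z'p$. The following lemma is proved in Appendix A.

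**Lemma 3.2.** *The coefficients $a_j$ and $b_j$ are nonnegative. Let $\mathcal S$ be a Borel set on which $\|w\|\le3\sqrt MB$. The expected number of primal-dual pairs with parameters in $\mathcal S$ is at most*
$$9M\int_{\mathcal S}\nu\,\varphi_N(g)\,B^{-n}\varphi_n(w/B)\sum_{j=0}^nj!\,a_jb_j\ d\omega\,d\eta. \tag{5}$$

*Proof of Theorem 3.1.* By (G2), $\|G\|\le3\sqrt M$ outside an event of probability $2e^{-M/2}$. For a primal-dual pair, put $v=(1,\theta)/\nu$. Then $g=Gv$ and $w=U'G'p$, where
$$U=\left(\begin{pmatrix}0\\ I\end{pmatrix}-vy'\right)S^{-1/2}$$
has orthonormal columns. So we need only consider parameters in
$$\mathcal S_0=\{|R|\le3\sqrt MB,\ \ \|w\|\le3\sqrt MB,\ \ \nu\le K\}.$$

For $\lambda>0$ define
$$\gamma_\lambda=g+\lambda p,\qquad A_\lambda=p'\gamma_\lambda=R+\lambda B^2,\qquad\zeta_\lambda=(A_\lambda y+h)/B.$$
If $A_\lambda>0$, these identities are the optimality conditions for statements 1 and 2. We must find $\lambda$ with $(\gamma_\lambda,\zeta_\lambda)\in\mathcal G$.

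*Comparison of densities.* Put $k=h+Ry$ and $c=\lambda B^2$. Since $1-\|y\|^2=\nu^{-2}$,
$$B^2\|\zeta_\lambda\|^2-c^2=\|k\|^2+2c\,y'k-c^2/\nu^2\le\|k\|^2+\nu^2(y'k)^2=\|w\|^2.$$
Also $\|\gamma_\lambda\|^2=\|g\|^2+2\lambda R+\lambda^2B^2$. Together these give
$$\varphi_N(g)\varphi_n(w/B)\le e^{\lambda A_\lambda}\varphi_N(\gamma_\lambda)\varphi_n(\zeta_\lambda). \tag{6}$$

*Change of variables.* Fix $\lambda$. The map $\omega\mapsto\gamma_\lambda$ is injective, because $p$ is the projection of $\gamma_\lambda/\lambda$ on $\mathcal J$. Its Jacobian is $\sum_ia_i\lambda^i$.

For fixed $\omega$ with $A_\lambda>0$, the map $\eta\mapsto\zeta_\lambda$ is injective, because $\nu$ is strictly convex. Its Jacobian is $B^{-n}\sum_ib_iA_\lambda^i$. Both maps are Lipschitz. Keeping one term of each Jacobian, we get for every $j$
$$\int_{\{A_\lambda>0,\ (\gamma_\lambda,\zeta_\lambda)\notin\mathcal G\}}\varphi_N(\gamma_\lambda)\varphi_n(\zeta_\lambda)\,B^{-n}(\lambda A_\lambda)^ja_jb_j\ d\omega\,d\eta\le\beta. \tag{7}$$

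*Choice of $\lambda$.* For $0\le j\le n$, let $\lambda_j(\omega)$ be the smallest integer power of $1+1/M$ with $\lambda A_\lambda\ge j+1$. Let $\lambda^*$ be the positive root of $\lambda A_\lambda=j+1$. Then $x=\lambda^*B$ solves $x^2+(R/B)x=j+1$, so on $\mathcal S_0$ we have $1/(7\sqrt M)\le x\le4\sqrt M$. Hence $\lambda_j$ takes values in a deterministic set of at most $CM^2$ numbers.

Write $\lambda_j=(1+t)\lambda^*$ with $0\le t\le1/M$. Then
$$j+1\le\lambda_jA_{\lambda_j}=(1+t)(j+1)+t(1+t)x^2\le j+34.$$
By Stirling's formula,
$$j!\,e^{\lambda A_\lambda}\le C\sqrt M\,(\lambda A_\lambda)^j\qquad\text{at }\lambda=\lambda_j. \tag{8}$$

*Conclusion.* If $f$ is affine, then $L=I$ and only the index $j=n$ contributes to (5). In that case we use only this index, and otherwise we use all $j\le n$. Let $\mathcal S$ consist of the points of $\mathcal S_0$ at which $(\gamma_{\lambda_j},\zeta_{\lambda_j})\notin\mathcal G$ for every index in use.

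Split the $j$th term of (5) according to the value of $\lambda_j$. By (6)–(8), each piece is at most $CKM^{3/2}\beta$, and there are at most $CM^3$ pieces in all. So the probability that some pair has parameters in $\mathcal S$ is at most $CKM^5\beta$. Every pair with parameters in $\mathcal S_0\setminus\mathcal S$ satisfies statements 1–3 for some $\lambda_j$. ∎

## 4. Estimation Error of Coherent Risk Measures and Epsilon Scalings

We now return to problem (2), under the following assumption.

**Assumption (A).** The level $\delta\in(0,1/2]$ and the Sharpe ratio $s\in(0,r)$ are fixed. We have $d\to\infty$, $\log N=o(d)$ and $\alpha:=n/N\to\bar\alpha\in[0,1)$. The measure $\rho$ may depend on $N,d,\mu,\Sigma$, but not on the sample.

### 4.1. Efficient Weights

**Lemma 4.1.**

1. *The map $\tau\mapsto A=\bar\Phi(\tau)/\psi_1(\tau)=\tau+\psi_2(\tau)/\psi_1(\tau)$ is an increasing bijection from $\mathbb R$ to $(0,\infty)$. The function $\kappa_+(A):=\psi_2(\tau)/\psi_1(\tau)^2$ has derivative $2A/\bar\Phi(\tau)$.*
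2. *Subject to $\mathbb E\tilde q=1$ and $\mathbb E\tilde q\tilde\xi=A$, the minimum of $\mathbb E\tilde q^2$ is $\kappa_0(A):=1+A^2$. If also $\tilde q\ge0$, the minimum is $\kappa_+(A)>\kappa_0(A)$.*
3. *As $\delta\to0$, we have $\kappa_+(r)\sim2/(e\delta)$ and $\kappa_0(r)\sim2\log(1/\delta)$.*

*Proof.* Gaussian integration by parts gives $\bar\Phi=\tau\psi_1+\psi_2$. The derivatives of $\psi_1$ and $\psi_2$ are $-\bar\Phi$ and $-2\psi_1$. Hence
$$\frac{dA}{d\tau}=\frac{\psi_2\bar\Phi}{\psi_1^2}-1,\qquad\frac{d\kappa_+}{d\tau}=\frac2{\psi_1}\frac{dA}{d\tau}.$$
The first expression is positive by Cauchy–Schwarz. Since $A\ge\tau$, and $A\to0$ as $\tau\to-\infty$, statement 1 follows.

Without the sign constraint the unique minimizer is $1+A\tilde\xi$, which takes negative values. For $\tilde q\ge0$ and every $\tau$,
$$A\le\tau+\mathbb E\tilde q(\tilde\xi-\tau)_+\le\tau+\sqrt{\psi_2(\tau)\,\mathbb E\tilde q^2}. \tag{9}$$
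Taking $\tau=\tau(A)$ gives $\mathbb E\tilde q^2\ge\kappa_+(A)$, with equality for $\tilde q=(\tilde\xi-\tau)_+/\psi_1(\tau)$.

As $\tau\to\infty$, we have $\psi_1\sim\bar\Phi/\tau$ and $\psi_2\sim2\bar\Phi/\tau^2$. Thus $\kappa_+\sim2/\bar\Phi(\tau)$ and $A=\tau+(2+o(1))/\tau$. If $\bar\Phi(\tau_\delta)=\delta$, then $r=\tau_\delta+(1+o(1))/\tau_\delta$. So $A=r$ gives $\tau(\tau_\delta-\tau)\to1$, and hence $\bar\Phi(\tau)/\delta\to e$. Finally, $r^2\sim2\log(1/\delta)$. ∎

The two minimizers suggest two law-invariant functionals on $L_2(0,1)$:
$$\rho^+_A(\tilde g)=\sup\{\mathbb E\tilde q\tilde g:\ \tilde q\ge0,\ \mathbb E\tilde q=1,\ \mathbb E\tilde q^2\le\kappa_+(A)\},$$
$$\rho^0_A(\tilde g)=\int_0^1\big(1+A\Phi^{-1}(t)\big)F^{-1}_{\tilde g}(t)\,dt.$$
Both equal $A$ at a standard normal variable. We apply them, and CVaR, to vectors in $\mathbb R^N$ through the empirical law.

The first is the second-moment coherent measure of Krokhmal (2007). Its envelope is $\{p\ge0:\mathbf e'p=1,\ N\|p\|^2\le\kappa_+(A)\}$. The second has nonincreasing weights of sum one, so it is an epsilon scaling of a distortion measure.

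### 4.2. Main Results

**Theorem 4.2.** *Assume (A) with $\bar\alpha=0$.*

1. *For any coherent $\rho$, w.h.p. every optimal solution of (2) satisfies*
$$z(\theta)-z^*\ge\big(\kappa_+(r)-o(1)\big)\frac{\alpha}{2z^*}.$$
*For any sample risk measure the same holds with $1+r^2$ in place of $\kappa_+(r)$.*

2. *For each measure below, w.h.p. (2) has optimal solutions, and all of them have regret $(\kappa+o(1))\alpha/(2z^*)$:*
   - *$\mathrm{CVaR}_\delta$, with $\kappa=1/\delta$;*
   - *$\rho^+_r$, with $\kappa=\kappa_+(r)$;*
   - *the scaling of $\mathrm{CVaR}_{1/2}$ by $\varepsilon=r\sqrt{\pi/2}$, with $\kappa=1+\pi r^2/2$;*
   - *$\rho^0_r$, with $\kappa=1+r^2$.*

3. *W.h.p. the last two measures are distortion risk measures over $\mathcal V$.*

For the proportional regime, and $\bullet\in\{+,0\}$, define
$$z_\bullet=\inf\left\{\frac{rA-s^2}{\sqrt{A^2-s^2-\bar\alpha\kappa_\bullet(A)}}\ :\ A>0,\ A^2>s^2+\bar\alpha\kappa_\bullet(A)\right\}, \tag{10}$$
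with $\inf\emptyset=\infty$.

**Theorem 4.3.** *Assume (A) with $\bar\alpha>0$.*

1. *For any coherent $\rho$ and any constant $c<z_+$, w.h.p. every optimal solution of (2) has $z(\theta)>c$. For any sample risk measure the same holds with $z_0$ in place of $z_+$.*
2. *If $z_\bullet<\infty$, the infimum in (10) is attained at some $A_*$. For $\rho=\rho^\bullet_{A_*}$, w.h.p. optimal solutions exist and all have $z(\theta)=z_\bullet+o(1)$.*
3. *We have*
$$z_0=\sqrt{\frac{r^2}{1-\bar\alpha}-\frac{s^4}{s^2+\bar\alpha}}<z_+,$$
*and $z_+=\infty$ if $\bar\alpha\ge1/2$.*
4. *If $\bar\alpha$ is small enough in terms of $\delta$ and $s$, then w.h.p. $\rho^0_{A_*}$ is a distortion risk measure over $\mathcal V$.*

**Remark 4.1.** The proof shows that both lower bounds hold simultaneously over any prescribed list of $e^{o(d)}$ measures. Choosing from such a list by cross-validation, or even with hindsight, does not beat them.

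**Example 4.1.** By Theorem 4.2, the regret of the sample CVaR is asymptotically $8.2$ times that of the scaled $\mathrm{CVaR}_{1/2}$ at $\delta=0.01$, and $1.7$ times at $\delta=0.1$. The rounded averages for $N=10000$ in Table 1 of Lagos et al. (2015) give ratios of about $8$ and $7$ at $\delta=0.01$, and $1.7$ and $1.8$ at $\delta=0.1$. Those experiments are long-only, so the comparison is only an illustration.

### 4.3. Proofs

Choose $\chi\to0$ so slowly that $n\chi^2/\log N\to\infty$. For Remark 4.1, replace $N$ in this condition by $N$ times the length of the list, and take a union bound. Given a 1-Lipschitz function $F$ on $\mathbb R^N$, let $\mathcal G$ be defined by
$$\big|\|\zeta\|-\sqrt n\big|\le\chi\sqrt n,\qquad|m'\zeta|\le\chi\sqrt n,\qquad|F(\gamma)-\mathbb EF|\le\chi\sqrt n.$$
By (G1), the conclusion of Theorem 3.1 holds w.h.p. for each fixed $K$.

Call a sequence of pairs *typical* if $\nu(\theta)$ is bounded and this conclusion holds for each pair. It suffices to prove our limit statements along deterministic typical sequences, and we may pass to subsequences. The bound on $\nu$ costs nothing in the lower bounds, because $z(\theta)\ge(r-s)\nu(\theta)$. For the upper bounds it is supplied by Lemma 4.5.

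Along a typical sequence, statements 1 and 3 of Theorem 3.1 give
$$y=\frac{m+B\zeta}A,\qquad\frac\lambda N=(1+o(1))\frac\alpha A.$$
Put $t=1/A$ and $c=\sqrt nB/A$. Let $y_1=m'y/s$, and let $y_\perp$ be the part of $y$ orthogonal to $m$. Then
$$y_1=st+o(c),\qquad\|y_\perp\|=(1+o(1))\,c. \tag{11}$$
Since $\|y\|<1$, both $c$ and $t$ are bounded. Moreover,
$$z(\theta)=\frac{r-sy_1}{\sqrt{1-y_1^2}}\left(1-\frac{\|y_\perp\|^2}{1-y_1^2}\right)^{-1/2}. \tag{12}$$
The first factor has its unique minimum, $z^*$, at $y_1=s/r$.

The next two lemmas hold for any fixed $r>s$ and any $\mathcal J$ allowed in Theorem 3.1. We write $b=\max_{p\in\mathcal J}\|p\|$.

**Lemma 4.4.** *Let $\bar\alpha=0$, and consider a typical sequence.*

1. *If $z(\theta)-z^*=O(\alpha)$, then $A\to r$ and $z(\theta)-z^*\ge(1-o(1))NB^2\alpha/(2z^*)$.*
2. *If $Nb^2=O(1)$ and $\rho(\gamma)=r+o(\sqrt\alpha)$, then $A\to r$ and $z(\theta)-z^*=(NB^2+o(1))\alpha/(2z^*)$.*

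*Proof.* In the first case, (12) forces $y_1\to s/r$ and $\|y_\perp\|\to0$. By (11), $c\to0$ and $A\to r$. Now use $(1-x)^{-1/2}\ge1+x/2$ in (12), together with $c^2=\alpha NB^2/A^2$ and $1-y_1^2\to(z^*/r)^2$.

In the second case, statement 2 of Theorem 3.1 gives
$$0\le\rho(\gamma)-A\le\lambda b^2/2=O(\alpha).$$
Thus $A=r+o(\sqrt\alpha)$, $c=O(\sqrt\alpha)$ and $y_1=s/r+o(\sqrt\alpha)$. The first factor of (12) is therefore $z^*+o(\alpha)$. Expanding the second factor gives the claim. ∎

**Lemma 4.5.** *Suppose that $Nb^2\le\kappa+o(1)$ and $\mathbb E\rho(\xi)\to a$.*

1. *W.h.p. $|\rho(Gv)-a|\le\sqrt{\bar\alpha\kappa}+o(1)$ for all unit vectors $v$.*
2. *If $a>\sqrt{s^2+\bar\alpha\kappa}$, there is a $K$ such that w.h.p. (2) has optimal solutions and all satisfy $\nu(\theta)\le K$.*

*Proof.* Statement 1 follows from (G2). For statement 2, evaluate the maximum in (G3) at a $p$ that maximizes $p'\gamma$. W.h.p. the value is at least $a-\sqrt{s^2+\bar\alpha\kappa}-o(1)$. Hence there is $c_0>0$ such that w.h.p. $\rho(Z\theta)-m'\theta\ge c_0\|\theta\|$ for all $\theta$.

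The objective of (2) is then at least $c_0\|\theta\|-\rho(-\xi)$, and it equals $\rho(\xi)$ at $\theta=0$. By (G1), $\rho(\pm\xi)\to a$ in probability. ∎

For the rest of this section take $F=\sqrt NW_2$. By (G4), typical sequences have $W_2(\gamma)=o(\sqrt\alpha)$. Cauchy–Schwarz gives
$$A\le\mathbf e'\gamma/N+\sqrt{NB^2-1}\,\|\gamma\|/\sqrt N, \tag{13}$$
and, if $p\ge0$,
$$A\le\tau+B\,\|(\gamma-\tau\mathbf e)_+\|\qquad\text{for all }\tau. \tag{14}$$
Convergence in $W_2$ gives $\mathbf e'\gamma/N\to0$, $\|\gamma\|^2/N\to1$ and $\|(\gamma-\tau\mathbf e)_+\|^2/N\to\psi_2(\tau)$. Therefore
$$A\to\bar A\in(0,\infty)\quad\Longrightarrow\quad\liminf NB^2\ge\kappa_\bullet(\bar A), \tag{15}$$
with $\bullet=+$ for coherent measures and $\bullet=0$ in general.

*Proof of Theorem 4.2.* A typical sequence violating statement 1 has regret $O(\alpha)$. This contradicts part 1 of Lemma 4.4 combined with (15).

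Each measure in statement 2 is law invariant, is $\sqrt\kappa$-Lipschitz on $L_2$, and equals $r$ at $\tilde\xi$. Hence $Nb^2\le\kappa$ and $|\rho(\gamma)-r|\le\sqrt\kappa\,W_2(\gamma)$. Part 2 of Lemma 4.5 and part 2 of Lemma 4.4 apply, so it remains to show that $NB^2\to\kappa$. For $\rho^+_r$ and $\rho^0_r$ this follows from (15).

Almost surely no $d+1$ sample points lie on a hyperplane, so at most $d$ losses of a portfolio share any one value. All but at most $d$ entries of a dual vector of $\mathrm{CVaR}_\delta$ therefore equal $0$ or $1/(\delta N)$. This gives $NB^2\to1/\delta$. An epsilon scaling multiplies $NB^2-1$ by $\varepsilon^2$, which settles the remaining case.

For statement 3, apply part 1 of Lemma 4.5 to $\rho$ and to $\mathrm{CVaR}_{\delta/2}$. Since $\mathrm{CVaR}_{\delta/2}(\tilde\xi)>r$, w.h.p.
$$\rho(Gv)\le\mathrm{CVaR}_{\delta/2}(Gv)\le\max_i(Gv)_i\qquad\text{for all }v.$$
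The space $\mathcal V$ is spanned by $\mathbf e$ and the columns of $G$, so (1) holds. ∎

*Proof of Theorem 4.3.* We start with statement 3. The reverse Cauchy–Schwarz inequality gives, for every feasible $A$,
$$rA-s^2\ge\sqrt{\frac{r^2}{1-\bar\alpha}-\frac{s^4}{s^2+\bar\alpha}}\ \sqrt{(1-\bar\alpha)A^2-(s^2+\bar\alpha)}.$$
Equality holds at the feasible point
$$A_*=\frac{r(s^2+\bar\alpha)}{s^2(1-\bar\alpha)}.$$
This proves the formula for $z_0$.

Inequality (9) with $\tau=0$ gives $\kappa_+(A)\ge2A^2$, so $z_+=\infty$ for $\bar\alpha\ge1/2$. With $\tau$ arbitrarily large, it gives $\kappa_+(A)/A^2\to\infty$ as $A\to\infty$. The feasible set for $z_+$ is thus open and bounded, and the objective tends to infinity at its boundary. If the set is nonempty, the infimum is attained. Since $\kappa_+>\kappa_0$, we get $z_+>z_0$.

For statement 1, take a typical sequence with $t\to\bar t$ and $c\to\bar c$. Since $\nu$ is bounded, $s^2\bar t^2+\bar c^2<1$. By (11) and (12),
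$$z(\theta)\to\frac{r-s^2\bar t}{\sqrt{1-s^2\bar t^2-\bar c^2}}. \tag{16}$$
If $\bar t>0$, then (15) gives $\bar c^2\ge\bar\alpha\bar t^2\kappa_\bullet(1/\bar t)$, so the limit is at least $z_\bullet$.

If $\bar t=0$, dividing (13) by $A$ gives $\bar c^2\ge\bar\alpha$. The limit is then at least $r/\sqrt{1-\bar\alpha}\ge z_0$. For a coherent measure this case cannot occur, since (14) would give $\bar c^2\psi_2(\tau)\ge\bar\alpha$ for every $\tau$.

For statement 2, write $\kappa=\kappa_\bullet$ and let $\dot\kappa$ be its derivative. The first-order condition in (10) is
$$\frac r{rA_*-s^2}=\frac{A_*-\bar\alpha\dot\kappa(A_*)/2}{A_*^2-s^2-\bar\alpha\kappa(A_*)}.$$
The left side is positive, and $\dot\kappa(a)/a$ is nondecreasing by Lemma 4.1. Hence
$$\bar\alpha\dot\kappa(a)<2a\qquad\text{for }0<a\le A_*. \tag{17}$$
Part 2 of Lemma 4.5 applies to $\rho^\bullet_{A_*}$. Take a typical sequence with $A\to\bar A$ and $NB^2\to\bar\kappa$. We have $\bar A>0$ because $t$ is bounded, and $\bar A\le A_*$ because $A\le\rho(\gamma)\to A_*$.

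For each $a\in(0,A_*)$, the envelope eventually contains a point $q$ with $q'\gamma\to a$ and $N\|q\|^2\le\kappa(a)+o(1)$. Indeed, take a maximizer defining $\rho^\bullet_a(\gamma)$, since the envelopes increase with $a$. Statement 2 of Theorem 3.1 and continuity now give
$$\bar A-\frac{\bar\alpha}{2\bar A}\bar\kappa\ \ge\ a-\frac{\bar\alpha}{2\bar A}\kappa(a)\qquad\text{for }0<a\le A_*.$$
Taking $a=\bar A$ and using (15), we find $\bar\kappa=\kappa(\bar A)$. So $\bar A$ maximizes the right side over $(0,A_*]$. By (17), the derivative of the right side at $\bar A$ is positive. Hence $\bar A=A_*$, and (16) gives $z(\theta)\to z_\bullet$.

Finally, for $\bullet=0$ we have $A_*\to r$ as $\bar\alpha\to0$. For small $\bar\alpha$, therefore,
$$A_*+\sqrt{\bar\alpha\kappa_0(A_*)}<\mathrm{CVaR}_{\delta/2}(\tilde\xi)-\sqrt{2\bar\alpha/\delta}.$$
Statement 4 follows from part 1 of Lemma 4.5, as in the previous proof. ∎

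## 5. Results for Non-Gaussian Distributions

Now let $\tilde u=\mu+\tilde T\tilde v$, where $\tilde v\sim\mathcal N(0,\Sigma)$ and $\tilde T>0$ is independent of $\tilde v$. The law of $\tilde T$ is fixed, with $\mathbb E\tilde T^2<\infty$ and $\mathbb E|\log\tilde T|<\infty$. This includes Student distributions with more than two degrees of freedom, and the normal-inverse Gaussian model tested by Lagos et al. (2015).

Let $r=\mathrm{CVaR}_\delta(\tilde T\tilde\xi)$, and define $\tau\ge0$ by $\mathbb P(\tilde T\tilde\xi>\tau)=\delta$. In the coordinates of Section 2.3, the true CVaR is again $z(\theta)=r\nu(\theta)-m'\theta$.

**Theorem 5.1.** *Assume (A), with this $r$ and with $\bar\alpha=0$.*

1. *For any coherent $\rho$, w.h.p. every sample-optimal portfolio has regret at least*
$$\left(\frac{(r-\tau)^2}\delta-o(1)\right)\frac\alpha{2z^*}.$$
2. *Let $\rho$ be the scaling of $\mathrm{CVaR}_{1/2}$ by $\varepsilon=r/\mathrm{CVaR}_{1/2}(\tilde T\tilde\xi)$. W.h.p. $\rho$ is a distortion risk measure over $\mathcal V$, sample-optimal portfolios exist, and all have regret at most*
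$$\big((1+\varepsilon)^2\,\mathbb E\tilde T^2+o(1)\big)\frac\alpha{2z^*}.$$

For a Student distribution with $k>2$ degrees of freedom, $(r-\tau)/r\to1/k$ as $\delta\to0$. The ratio of the two bounds is then of order $1/\delta$.

*Proof.*  Let $T$ be the diagonal matrix of the sampled scales. Conditionally on $T$, the sample problem is (2) for $\rho_T(g)=\rho(Tg)$. Its envelope $T\mathcal J$ lies in the hyperplane $(T^{-1}\mathbf e)'p=1$. W.h.p. $\max_i|\log T_i|=o(N)$, so Theorem 3.1 applies. We condition on $T$, passing to subsequences along which the limits in probability used below hold almost surely.

For statement 1, write the dual vector as $Tp$ with $p\ge0$ and $\mathbf e'p=1$. Then
$$A=\sum_ip_iT_i\gamma_i\le\tau+BF(\gamma),\qquad F(\gamma)=\|(\gamma-\tau T^{-1}\mathbf e)_+\|.$$
The function $F$ is 1-Lipschitz. Since $\psi_2\le\bar\Phi$ on $[0,\infty)$,
$$\mathbb E[F^2\mid T]\le\sum_i\bar\Phi(\tau/T_i)=(\delta+o(1))N.$$
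Use this $F$ to define $\mathcal G$. Along a typical sequence with regret $O(\alpha)$, part 1 of Lemma 4.4 gives $A\to r$. Hence $NB^2\ge(r-\tau)^2/\delta-o(1)$, and the same lemma gives the bound.

For statement 2, every $p\in\mathcal J$ has $|p_i|\le(1+\varepsilon)/N$. The radius $b$ of $T\mathcal J$ therefore satisfies $Nb^2\le(1+\varepsilon)^2\mathbb E\tilde T^2+o(1)$.

The central limit theorem for the sample CVaR (Shapiro et al., 2009, Chapter 6) gives $\rho(T\xi)=r+O_{\mathbb P}(N^{-1/2})$. By (G1), the same holds for $\mathbb E[\rho_T(\xi)\mid T]$. Taking $F=\rho_T/b$, typical sequences satisfy $\rho_T(\gamma)=r+o(\sqrt\alpha)$. Part 2 of Lemma 4.5 and part 2 of Lemma 4.4 give existence and the regret bound.

Condition (1) follows as in Theorem 4.2, by applying part 1 of Lemma 4.5 to $\rho_T$ and to $g\mapsto\mathrm{CVaR}_{\delta/2}(Tg)$. ∎

## 6. Conclusions

In large Gaussian markets with short sales and unequal means, the fragility of the sample CVaR is shared by every coherent risk measure. When $d/N\to0$, the least regret is proportional to the smallest second moment of scenario weights that produce the required risk aversion. Nonnegative weights must concentrate on a tail, whereas epsilon scalings use signed weights spread over the whole sample. They attain the optimum over all sample risk measures and, for small $d/N$, remain coherent on portfolios.

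The lower bounds concern deterministic feasible sets. If the sample mean of the portfolio is fixed by a constraint, a measure and its scalings by $\varepsilon>0$ have the same minimizers. Theorem 3.1 covers long-only constraints, but we have evaluated the constants only with short sales. We have not determined the sharp constant for scale mixtures, nor treated non-elliptical distributions, for which a scaling need not be consistent.

## Appendix A. Proof of Lemma 3.2

Write $Z=Z_0+\ell c'$ with $Z_0'\ell=0$, so that $\xi$, $c$ and $Z_0$ are independent. Since $\ell'p=1$, the point $(\omega,\eta)$ parametrizes a primal-dual pair exactly when
$$c=-h-Z_0'p,\qquad\xi=\nu g-(Z_0+\ell c')\theta.$$
For fixed $Z_0$, these equations define a locally Lipschitz map $\Psi:(\omega,\eta)\mapsto(\xi,c)$.

*The Jacobian.* We have $D\ell=0$, because $D$ is symmetric and $\ell'p$ is constant. We have $Dg=0$, because $p(\omega+tg)=p(\omega)$ for $t>-1$. With $Y=Z-gy'$, it follows that $Z_0'D=Y'D$, and
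$$d\xi+\ell\theta'\,dc=\nu(I-D)\,d\omega-YL\,d\eta,\qquad-dc=Y'D\,d\omega+(I-L)\,d\eta.$$
The absolute Jacobian of $\Psi$ is therefore
$$J=\left|\det\begin{pmatrix}\nu(I-D)&-YL\\Y'D&I-L\end{pmatrix}\right|.$$

*The count.* Apply the area formula (Evans and Gariepy, 1992, Section 3.3) to $\Psi$, and then integrate over $Z_0$. For fixed $Z_0,\theta,p$, the map $(\xi,c)\mapsto(\xi+Z\theta,Z'p)$ is affine with determinant one. So the expected number of pairs with parameters in $\mathcal S$ equals
$$\int_{\mathcal S}\pi(\omega,\eta)\ \mathbb E\big[J\mid\xi+Z\theta=\nu g,\ Z'p=-h\big]\,d\omega\,d\eta, \tag{18}$$
where $\pi$ is the Gaussian density of $(\xi+Z\theta,Z'p)$ at $(\nu g,-h)$.

Fix $(\omega,\eta)$, and take $v$ and $U$ as in the proof of Theorem 3.1. Since $U'v=0$, the vector $Gv$ and the matrix $W=GU$ are independent and standard Gaussian. The conditioning in (18) says that $Gv=g$ and $W'p=w$, and under it $Y=WS^{1/2}$. As $\det S=\nu^{-2}$,
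$$\pi=\nu^{1-N}\varphi_N(g)\,B^{-n}\varphi_n(w/B).$$
It remains to prove that $a_j,b_j\ge0$ and
$$\mathbb E[J\mid W'p=w]\le9M\nu^N\sum_jj!\,a_jb_j. \tag{19}$$

*The determinant.* Both claims are preserved under limits in $D$ and $L$, so we may assume that $I-D$ and $L$ are invertible. Put
$$H=D(I-D)^{-1},\qquad E=\nu S^{-1/2}(L^{-1}-I)S^{-1/2}.$$
Both matrices are positive semidefinite. A Schur complement gives
$$J=\nu^N\det(I-D)\,\det(L)\,\det(S/\nu)\,\det(E+W'HW).$$
Let $\sigma_j$ denote the $j$th elementary symmetric function of the eigenvalues. By (4),
$$a_j=\det(I-D)\,\sigma_j(H),\qquad b_j=\det(L)\det(S/\nu)\,\sigma_{n-j}(E),$$
and these are nonnegative.

Express $W$ in orthonormal eigenbases of $H$ and $E$, whose eigenvalues we denote by $H_i$ and $E_k$. The Cauchy–Binet formula gives
$$\det(E+W'HW)=\sum_{|\mathcal I|=|\mathcal K|}\ \prod_{i\in\mathcal I}H_i\prod_{k\notin\mathcal K}E_k\ \det(W_{\mathcal I\mathcal K})^2.$$
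Given $W'p=w$, the matrix $W$ is distributed as $pw'/B^2+(I-pp'/B^2)\widetilde W$, with $\widetilde W$ standard Gaussian.

Consider a $j\times j$ block with $j\ge1$. Rotate its rows so that $p_{\mathcal I}/B$ becomes $(\varsigma,0,\dots,0)$, where $0\le\varsigma\le1$. The rows are now independent, and all but the first are standard Gaussian. The first row has expected squared norm
$$\varsigma^2\|w_{\mathcal K}\|^2/B^2+(1-\varsigma^2)j\le9M.$$
A standard Gaussian square matrix of order $j-1$ has expected squared determinant $(j-1)!$. Hence
$$\mathbb E[\det(W_{\mathcal I\mathcal K})^2\mid W'p=w]\le9M\,(j-1)!\le9M\,j!.$$
The bound $9M\,j!$ also holds for $j=0$. Summing over the blocks proves (19). ∎
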